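# The Price of a Split Neighborhood: Minimax Rates for Private Offline Federated Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Interference crosses operator boundaries, so the records that explain one agent's reward are often held by several clients. Graph-localized offline federated learning has so far required one client to see each whole neighborhood, and it has offered no formal privacy. We remove both restrictions and determine the cost. Suppose that a neighborhood is split among $m$ clients, each logging independently and requiring $\varepsilon$-differential privacy. With $N$ logged slots and neighborhood concentrability $C$, it contributes

$$\psi_m=\min\Big\{1,\ \sqrt{\frac{C^{2-1/m}}{N\varepsilon^{2m-2}}}+\frac{C}{N\varepsilon^{m}}\Big\}$$

to the minimax regret. The result holds for every interaction graph and every partition into clients, up to a logarithm, a graph-growth factor, and constants set by the local problem size. Two rounds attain the rate, and no number of rounds improves it. The lower bound rests on a new leave-one-out inequality for interactive protocols. The same inequality determines the minimax risk of privately estimating an $m$-party correlation within a factor $O(m^2)$, for all privacy budgets.

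## 1. Introduction

Offline multi-agent reinforcement learning (MARL) lets a wireless network improve its control policy without experimenting on live traffic. Because interference is local, the logs need only cover neighborhoods of the interaction graph. The F-GLOFF paper (Anonymous, n.d.) develops this idea for federated data. It admits a client to an agent's estimator when that client observes the agent's entire neighborhood, and it leaves formal privacy for future work.

These two issues are linked. A client can observe a neighborhood that crosses its border only by holding raw records about another operator's users. If each operator keeps its records, a neighborhood count becomes a sum of products whose factors belong to different clients. The clients may exchange as many private messages as they like. How much can they learn?

Existing theory answers special cases. Private offline RL assumes that one holder sees each complete transition (Qiao & Wang, 2023; Lan et al., 2026). The classical interactive lower bound for inner products concerns two parties (McGregor et al., 2010). Recent minimax results for vertically split data treat two servers with at most one response (Chakraborty et al., 2025; Auddy et al., 2026). Results for many parties assume one bit per party (Kairouz et al., 2015) or separate randomization of every entry (Amorino & Gloter, 2025). To our knowledge, no sharp rate was known for three or more interacting parties that each hold a whole column of data.

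We show that the answer is governed by the number $m_i$ of clients that own part of agent $i$'s one-hop neighborhood. Our contributions are:

1. We prove an inequality valid for every interactive protocol on independent inputs. It bounds what the transcript reveals about a sum of products by what it reveals about single records, with no dependence on the number of rounds (Theorem 3.1).
2. We deduce that, for estimating an $m$-party correlation, randomized response by all clients but one is optimal within a factor $O(m^2)$ (Corollary 3.3).
3. We characterize the minimax regret of private offline federated MARL by $\sum_i\psi_{m_i}$ (Theorem 3.4). The algorithm competes with the unrestricted optimal policy and has no locality or near-neighbor shift bias.

## 2. Graph-Structured Offline MARL with Private Clients

Let $\mathcal G$ be a graph on agents $1,\dots,n$. Write $\mathcal N_i^\kappa$ for the ball of radius $\kappa$ around $i$, put $\mathcal N_i=\mathcal N_i^1$, and suppose $|\mathcal N_i|\le D$. Agent $i$ has a state $s_i\in\mathcal S$ and an action $a_i\in\mathcal A$, where both sets are finite. Put $z_i=(s_i,a_i)$. The agent's *outcome* is $y_i=(r_i,s_i')$, consisting of a reward $r_i\in\{0,1\}$ and a next state.

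**Assumption 2.1 (Local outcomes).** Given $z$, the outcomes are independent and $y_i\sim P_i(\cdot\mid z_{\mathcal N_i})$. The kernels $P_i$ are unknown.

For a known initial distribution $\mu$ and a discount $\gamma\in(0,1)$, let $V^\pi(\mu)=\mathbb E^\pi\sum_{t\ge0}\gamma^t\sum_i r_{i,t}$, and let $V^\star(\mu)$ be its maximum. We make no decay assumption. The graph enters the upper bound through

$$\Gamma=\max_j\sum_{t\ge0}\gamma^t|\mathcal N_j^{t+1}|.$$

This is at most $n/(1-\gamma)$. On graphs of polynomial growth it is bounded independently of $n$.

**Offline data and ownership.** The log consists of $N$ independent slots. In each, $z$ is drawn from an unknown law $\nu$ and $y$ follows Assumption 2.1. A *record* is the pair $(z_i,y_i)$ of one agent in one slot. The agents are partitioned into sets $\mathcal O_1,\dots,\mathcal O_K$, and client $k$ holds the slot-indexed records of $\mathcal O_k$.

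**Assumption 2.2 (Factorized logging).** Under $\nu$, the vectors $z_{\mathcal O_1},\dots,z_{\mathcal O_K}$ are independent.

This assumption affects only the exponent of $C$. Sec. 5 also gives a guarantee without it.

**Definition 2.3 (Fragmentation number).** Let $\mathcal K_i=\{k:\mathcal O_k\cap\mathcal N_i\ne\emptyset\}$ and $m_i=|\mathcal K_i|$.

Thus $m_i=1$ exactly when some client is observability-valid for $i$ at radius one.

**Definition 2.4 (Private protocol).** A protocol starts with public randomness and runs for any finite number of rounds. In each round the transcript so far selects a client or the server. That participant posts a random message that depends on its own data and on the transcript. The protocol is $(\varepsilon,\delta)$-*private* if its full transcript $T$ satisfies

$$\Pr(T\in E\mid\mathcal D)\le e^\varepsilon\Pr(T\in E\mid\mathcal D')+\delta$$

for all events $E$ and all logs $\mathcal D,\mathcal D'$ that differ in one record. The output is a stationary policy $\widehat\pi$ determined by $T$.

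This is differential privacy (Dwork et al., 2006) for each client against a computationally unbounded coalition of everyone else. Private channels would not help, because that coalition sees every message. With an honest majority or cryptographic assumptions, secure computation can instead emulate a single data holder (Ben-Or et al., 1988; Beimel et al., 2008).

**Coverage and minimax regret.** Let $d_i^\pi$ be the normalized discounted occupancy of $z_{\mathcal N_i}$ under $\pi$, and let $\nu_i$ be the law of $z_{\mathcal N_i}$ under $\nu$. The neighborhood concentrability of $\pi$ is

$$C^\pi=\max_{i,u}\frac{d_i^\pi(u)}{\nu_i(u)},\qquad 0/0:=0.$$

Fix the graph, the partition, $\mathcal S$, $\mathcal A$ and $\gamma$. Let $\mathfrak M(C)$ contain the instances that satisfy both assumptions and have an optimal policy with $C^\pi\le C$. Let $\mathrm{Reg}^\star$ be the infimum of the numbers $x$ for which some $(\varepsilon,\delta)$-private protocol achieves $V^\star(\mu)-V^{\widehat\pi}(\mu)\le x$ with probability at least $9/10$ throughout $\mathfrak M(C)$. The symbol $\lesssim$ hides factors depending only on $D,|\mathcal S|,|\mathcal A|$.

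## 3. Private Offline Learning Theory

We begin with a statement that does not involve privacy. There are $m$ clients, and client $k$ holds finite-valued records $X_{k,1},\dots,X_{k,N}$. All $mN$ records are independent. Let $x_{k,t}$ be a mean-zero real function of $X_{k,t}$. For a protocol with transcript $T$, define the leave-one-out prediction

$$b_{k,t}=\mathbb E\big[x_{k,t}\mid T,\ \text{all records except }X_{k,t}\big].$$

**Theorem 3.1 (Leave-one-out inequality).** *Every protocol satisfies*

$$\mathbb E\Big[\Big(\mathbb E\Big[\sum_{t=1}^N\prod_{k=1}^m x_{k,t}\,\Big|\,T\Big]\Big)^2\Big]\le e(m+1)\sum_{t=1}^N\sum_{j=1}^m\mathbb E\Big[x_{j,t}^2\prod_{k\ne j}b_{k,t}^2\Big].$$

In each term on the right, one client contributes its true value and every other client contributes only a prediction. Privacy makes those predictions small.

The difficulty is that messages can correlate a client's records across slots, and later messages can exploit these correlations. The proof assigns two positive semidefinite matrices to each client's posterior. The first dominates the outer product of the posterior mean and has a small diagonal. The second is bounded above by a diagonal matrix. They have the same drift, which yields one submartingale for the whole conversation (Appendix B).

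**From the inequality to testing.** Let $P_0$ be a law for the $m$ records of one slot under which they are independent. Suppose record $k$ determines $\xi_k\in\{0,\pm1\}$, with $P_0(\xi_k=1)=P_0(\xi_k=-1)=p_k/2>0$. Define

$$P_\theta=\Big(1+\theta\prod_k\xi_k\Big)P_0,\qquad\theta\in[-1,1].$$

Let $Q_\theta$ be the law of the transcript when the $N$ slots are drawn independently from $P_\theta$.

**Proposition 3.2 (Private testing bound).** *Suppose the protocol is $(\varepsilon_k,\delta)$-private for the records of client $k$. Put $\lambda_k=p_k\sinh\varepsilon_k$. If $\delta=0$ and $p_k=1$, one may instead take $\lambda_k=\tanh(\varepsilon_k/2)$. Set*

$$\delta'=\delta\sum_kp_k,\qquad I=e(m+1)N\sum_j\Big(p_j\prod_{k\ne j}\lambda_k^2+4\delta'\Big).$$

*Then, for $0\le\theta\le1/2$,*

$$\mathrm{TV}(Q_\theta,Q_{-\theta})\le\theta\min\Big\{2\sqrt I,\ N\Big(\prod_k\lambda_k+2\delta'\Big)\Big\}.$$

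Theorem 3.1 controls the derivative of $Q_\theta$ at zero. The correlation-shift idea of Hadar et al. (2019) carries this bound to other values of $\theta$ (Appendix C.1).

**Corollary 3.3 (Private $m$-party correlation).** *Let each record be the sign $\xi_k\in\{\pm1\}$, and let $\delta=0$. Order $\lambda_k=\tanh(\varepsilon_k/2)$ so that $0<\lambda_1\le\dots\le\lambda_m$, and put*

$$\varrho=\min\Big\{1,\ \frac1{N\lambda_2^2\cdots\lambda_m^2}+\frac1{N^2\lambda_1^2\cdots\lambda_m^2}\Big\}.$$

*The minimax mean squared error for $\theta\in[-1,1]$, over all interactive protocols with these budgets, lies between $\varrho/(350m(m+1))$ and $2\varrho$.*

For equal budgets, the effective sample size in the leading term is $N\tanh^{2m-2}(\varepsilon/2)$. The base of the exponential in $m$ is therefore exact for every $\varepsilon$.

We now return to control.

**Theorem 3.4 (Minimax regret).** *Fix any graph and any partition into clients. Let $|\mathcal A|\ge3$, $C\ge2^D$, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon^{2D}/C^2$. For every $N\ge1$,*

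$$\frac1{1-\gamma}\sum_{i=1}^n\psi_{m_i}\ \lesssim\ \mathrm{Reg}^\star\ \lesssim\ \frac{\Gamma\log(2n)}{1-\gamma}\sum_{i=1}^n\psi_{m_i},$$

*where*

$$\psi_m=\min\Big\{1,\ \sqrt{\frac{C^{2-1/m}}{N\varepsilon^{2m-2}}}+\frac C{N\varepsilon^m}\Big\}.$$

*The upper bound is attained in two rounds with $\delta=0$.*

The lower bound is proved in Appendix C.3, and the upper bound follows from Theorem 5.1.

The formula separates two regimes. An *intact neighborhood* has rate $\sqrt{C/N}+C/(N\varepsilon)$, so privacy affects only a lower-order term. For a *split neighborhood*, the second term in $\psi_m$ is at most the square of the first. Reaching $\psi_m\le\alpha<1$ then takes

$$N\asymp\frac{C^{2-1/m}}{\alpha^2\varepsilon^{2m-2}}\qquad(m\ge2).$$

Each additional owner multiplies the sample size by $\varepsilon^{-2}$. Splitting also makes poor coverage more expensive, since the exponent of $C$ rises from $1$ toward $2$.

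**Remark 3.5 (Overlapping regions).** Suppose the regions $\mathcal O_k$ cover all agents but overlap. Suppose also that $\nu$ factorizes over agents and that privacy protects a record wherever it is stored. The upper bound then holds with $m_i$ equal to the least number of regions covering $\mathcal N_i$. The lower bound holds with $m_i$ equal to the largest size of a subset of $\mathcal N_i$ that contains $i$ and has no two members in one region. These numbers may differ.

## 4. Private Federated Estimation

The algorithm needs the joint frequencies of neighborhood configurations and outcomes. Theorem 3.1 suggests how to obtain them: one client uses its true records, and the others supply randomized ones.

### 4.1. Two-round estimator

Fix agent $i$ and write $m=m_i$. A *cell* is a pair $w=(u,y)$ of values for $z_{\mathcal N_i}$ and $y_i$. There are at most $J=2|\mathcal S|(|\mathcal S||\mathcal A|)^D$ cells.

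For $k\in\mathcal K_i$, let $u_k$ be the part of $u$ owned by $k$, and let $\nu_{i,k}(u_k)$ be its logging probability. The *fragment* $w_k$ is $u_k$, with $y$ appended if $k$ owns $i$. Let $I_{k,t}(w_k)$ indicate that this fragment occurs in slot $t$. Put $\varepsilon_0=\varepsilon/(4D)$ and $B=3/\varepsilon_0$.

*Round 1.* If $m\ge2$, each $k\in\mathcal K_i$ posts all its indicators, each flipped independently with probability $f=1/(1+e^{\varepsilon_0})$. Subtracting $f$ and dividing by $1-2f$ gives unbiased versions $\widetilde I_{k,t}(w_k)$ of absolute value at most $B$.

*Round 2.* Each $k\in\mathcal K_i$ posts, with independent Laplace noises,

$$\widetilde q_{i,k}(w)=\frac1N\Big[\sum_tI_{k,t}(w_k)\prod_{l\in\mathcal K_i\setminus\{k\}}\widetilde I_{l,t}(w_l)+\mathrm{Lap}\big(JB^{m-1}/\varepsilon_0\big)\Big],$$

$$\widetilde\nu_{i,k}(u_k)=\frac1N\Big[\#\{t:u_k\text{ occurs in slot }t\}+\mathrm{Lap}(2/\varepsilon_0)\Big].$$

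For a failure probability $\zeta\in(0,1)$, the server sets $\iota=\log(6nDJ/\zeta)$, $h=\iota/(\varepsilon_0N)$ and $\bar\nu_{i,k}=(2\widetilde\nu_{i,k}+8h)_+$. It computes

$$\omega_i(u)=\min_{k\in\mathcal K_i}B^{m-1}\Big(\sqrt{2\iota\,\bar\nu_{i,k}(u_k)/N}+3Jh\Big).$$

Using a minimizing $k$, it forms $\widehat q_i(u,y)=(\widetilde q_{i,k}(u,y))_+$ and $\widehat\nu_i(u)=\sum_y\widehat q_i(u,y)$. Its estimate and confidence radius are

$$\widehat P_i(y\mid u)=\frac{\widehat q_i(u,y)}{\widehat\nu_i(u)},\qquad\eta_i(u)=\min\Big\{1,\frac{J\omega_i(u)}{\widehat\nu_i(u)}\Big\}.$$

If $\widehat\nu_i(u)=0$, the estimate is arbitrary and $\eta_i(u)=1$.

### 4.2. Coverage and guarantee

**Proposition 4.1 (Private confidence sets).** *For $\varepsilon\le1$, the protocol is $(\varepsilon,0)$-private. With probability at least $1-\zeta$, both of the following hold.*

*(a) $\mathrm{TV}(\widehat P_i(\cdot\mid u),P_i(\cdot\mid u))\le\eta_i(u)$ for all $i$ and $u$.*

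*(b) $\mathbb E_{u\sim d_i^\pi}\eta_i(u)\lesssim\iota\,\psi_{m_i}$ for all $i$, all $C$, and all $\pi$ with $C^\pi\le C$.*

*Without Assumption 2.2, the same holds with $C^2$ in place of $C^{2-1/m}$ when $m\ge2$.*

For each cell, the server relies on the true records of the client whose part appears rarest. Under factorized logging, the rarest part has probability at most $\nu_i(u)^{1/m}$. This produces the exponent $2-1/m$ (Appendix D.1).

## 5. Algorithm

The server plans against the least favorable local kernels, using robust dynamic programming (Iyengar, 2005). Let $\mathcal U_i(u)$ be the set of distributions within total variation $\eta_i(u)$ of $\widehat P_i(\cdot\mid u)$. For a function $V$ on joint states, define

$$\underline Q_V(s,a)=\min_{p_i\in\mathcal U_i(z_{\mathcal N_i}),\ i\le n}\ \mathbb E_{y\sim\bigotimes_ip_i}\Big[\sum_ir_i+\gamma V(s')\Big].$$

The map $V\mapsto\max_a\underline Q_V(\cdot,a)$ is a $\gamma$-contraction in the supremum norm.

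> **Algorithm 1: Private split-neighborhood planning**
>
> **Require:** graph, client logs, $\varepsilon$, $\zeta$
> 1. Clients post their randomized fragment indicators.
> 2. Clients post $\widetilde q_{i,k}$ and $\widetilde\nu_{i,k}$.
> 3. The server forms the sets $\mathcal U_i(u)$.
> 4. It solves $\underline V(s)=\max_a\underline Q_{\underline V}(s,a)$ and returns a greedy policy $\widehat\pi$.

**Theorem 5.1 (Private offline policy guarantee).** *Let $\varepsilon\le1$. With probability at least $1-\zeta$, every policy $\pi$ with $C^\pi\le C$ satisfies*

$$V^\pi(\mu)-V^{\widehat\pi}(\mu)\lesssim\frac{\Gamma\iota}{1-\gamma}\sum_i\psi_{m_i}.$$

*The algorithm does not need to know $C$. Without Assumption 2.2, replace $C^{2-1/m}$ by $C^2$ for $m\ge2$.*

**Local execution.** Let $\Pi_\kappa$ contain the policies $\prod_i\pi_i(a_i\mid s_{\mathcal N_i^\kappa})$. The server may instead maximize the robust value over $\Pi_\kappa$. The guarantee then holds against covered comparators in $\Pi_\kappa$, with $\Gamma$ replaced by

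$$\Gamma_\kappa=\max_j\sum_{t\ge0}\gamma^t|\mathcal N_j^{(\kappa+1)(t+1)}|.$$

The exponents of $\varepsilon$ and $C$ thus depend on one-hop fragmentation, whatever the policy radius. Both versions are proved in Appendix D.2. These are statistical guarantees, and the planning step can take time exponential in $n$.

## 6. Wireless Instantiation

Place agents on a square torus, each interfering with its eight surrounding agents. Then $D=9$ and $\Gamma=O((1-\gamma)^{-3})$. Each client owns an $\ell\times\ell$ square, where $\ell\ge6$ is even and the side of the torus is a multiple of $4\ell$.

If the squares are aligned, each contains $(\ell-2)^2$ agents with $m_i=1$, another $4(\ell-2)$ with $m_i=2$, and four with $m_i=4$. If alternate rows of squares are shifted by $\ell/2$, no neighborhood meets four clients. Each square then has $\Theta(\ell^2)$, $\Theta(\ell)$ and $\Theta(1)$ agents with $m_i=1,2,3$, respectively.

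Fix $C$ and $\gamma$, and let $N\ge\varepsilon^{-6}$. Up to constants and the factor $\log(2n)$, Theorem 3.4 gives the following rates.

| Ownership | Minimax regret per agent | Rate is $N^{-1/2}$ when |
|---|---|---|
| One data holder | $N^{-1/2}$ | always |
| Shifted squares | $N^{-1/2}(1+\ell^{-2}\varepsilon^{-2})$ | $\ell\gtrsim\varepsilon^{-1}$ |
| Aligned squares | $N^{-1/2}(1+\ell^{-2}\varepsilon^{-3})$ | $\ell\gtrsim\varepsilon^{-3/2}$ |

The two tilings have the same region size and boundary length. Their rates differ because the privacy cost is dominated by the few places where several operators meet.

## 7. Conclusion

Private offline federated MARL does not require any client to observe a whole neighborhood. Its statistical cost is set by the number of owners of each neighborhood, and further interaction cannot improve on the two-round rate.

Several questions remain. The two sides of Theorem 3.4 differ by $\Gamma\log(2n)$, and we have not optimized the dependence on degree or alphabet size. For logs correlated across clients, the exponents of $N$ and $\varepsilon$ remain sharp, but we only place the exponent of $C$ between $2-1/m$ and $2$. For overlapping regions, the two bounds in Remark 3.5 need not agree.

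## 8. Impact Statement

This work is theoretical. It may help operators estimate how much data private collaboration requires. The guarantee protects one agent's record in one slot, so protecting a long user history requires a smaller per-record budget. The accuracy cost is concentrated near operator boundaries and could affect users there disproportionately.

## References

Amorino, C. and Gloter, A. Minimax rate for multivariate data under componentwise local differential privacy constraints. *Annals of Statistics*, 2025.

Anonymous. Graph-localized offline federated multi-agent reinforcement learning for wireless networks. Manuscript, n.d.

Auddy, A., Cai, T. T., and Chakraborty, A. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

Beimel, A., Nissim, K., and Omri, E. Distributed private data analysis: Simultaneously solving how and what. *CRYPTO*, 2008.

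Ben-Or, M., Goldwasser, S., and Wigderson, A. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.

Chakraborty, A., Auddy, A., and Cai, T. T. When data can't meet: Estimating correlation across privacy barriers. *NeurIPS*, 2025.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.

Girish, U., Sinha, M., Tal, A., and Wu, K. Fourier growth of communication protocols for XOR functions. *FOCS*, 2023.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. Communication complexity of estimating correlations. *STOC*, 2019.

Haitner, I., Mazor, N., Silbak, J., and Tsfadia, E. On the complexity of two-party differential privacy. *STOC*, 2022.

Iyengar, G. Robust dynamic programming. *Mathematics of Operations Research*, 2005.

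Kairouz, P., Oh, S., and Viswanath, P. Secure multi-party differential privacy. *NeurIPS*, 2015.

Lan, H., Yang, N., Li, Y., and Yuan, D. Effective participation under local privacy in federated offline reinforcement learning. arXiv:2612.08804, 2026.

McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. The limits of two-party differential privacy. *FOCS*, 2010.

Qiao, D. and Wang, Y.-X. Offline reinforcement learning with differential privacy. *NeurIPS*, 2023.

Qu, G., Wierman, A., and Li, N. Scalable reinforcement learning for multiagent networked systems. *Operations Research*, 2022.

Uehara, M. and Sun, W. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.

Warner, S. L. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 1965.

Zhan, W., Fujimoto, S., Zhu, Z., Lee, J. D., Jiang, D. R., and Efroni, Y. Exploiting structure in offline multi-agent RL: The benefits of low interaction rank. arXiv:2410.01101, 2024.

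## A. Related Work

**Interactive privacy and communication.** McGregor et al. (2010) proved an $\widetilde\Omega(\sqrt N)$ error bound for private two-party inner products, later sharpened by Haitner et al. (2022). We use their starting observation that, given a private transcript, independent inputs stay independent and single records stay hard to predict. Hadar et al. (2019) proved round-independent information bounds for two-party correlation estimation. For two clients with equal budgets and uniform signs, we regard the exponent in Corollary 3.3 as implicit in this line of work.

Tracking posterior means and covariances as information arrives is familiar from stochastic localization (Eldan, 2013) and from the protocol analysis of Girish et al. (2023). The matrix potential in Appendix B is, to our knowledge, new.

**Vertically split data.** Kairouz et al. (2015) proved that randomized response (Warner, 1965) is optimal when each party holds one bit. Under componentwise local privacy, Amorino & Gloter (2025) obtain an effective sample size of order $N\prod_k\varepsilon_k^2$. Our clients may process their whole logs, which saves one factor and takes the problem outside those lower bounds. The pattern of randomizing first and answering with a noisy aggregate is known for two parties (McGregor et al., 2010; Chakraborty et al., 2025). Auddy et al. (2026) study the value of one response in two-server regression, including a dependence on dimension that we do not address.

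**Structured offline RL.** Uehara & Sun (2022) introduced per-factor concentrability for pessimistic learning in factored MDPs. Zhan et al. (2024) use factorized logging in offline MARL. The finite-propagation argument in Appendix D.2 follows the usual reasoning in networked MARL (Qu et al., 2022). The graph-local federated formulation and the privacy question come from the F-GLOFF paper.

## B. Proof of the Leave-One-Out Inequality

### B.1. Posteriors

Write $X_k=(X_{k,t})_{t\le N}$. Given any transcript prefix, the posterior of $(X_1,\dots,X_m)$ is a product $\bigotimes_k\mathsf P_k$. This holds initially. When client $k$ speaks, Bayes' rule multiplies the posterior by a function of $X_k$ alone, so only $\mathsf P_k$ changes. Message densities exist because the inputs take finitely many values.

By the tower rule, the new $\mathsf P_k$ has conditional expectation equal to the old one. Messages from participants without data change no posterior. The product form also shows that $b_{k,t}$ is the mean of $x_{k,t}$ under the final $\mathsf P_k$, given client $k$'s other records.

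### B.2. Two matrices

Fix one client and drop its index. For a law $\mathsf P$ of its records and $x=(x_1,\dots,x_N)$, put

$$\bar x=\mathbb E_{\mathsf P}x,\qquad M=\mathbb E_{\mathsf P}xx^\top,\qquad\Sigma=M-\bar x\bar x^\top.$$

Let $W$ be the diagonal part of $M$, with entries $W_t$. Let

$$\beta_t=\mathbb E_{\mathsf P}\big[(\mathbb E_{\mathsf P}[x_t\mid X_s,\ s\ne t])^2\big]\le W_t.$$

For $c>0$, define a symmetric matrix $R$ by

$$u^\top Ru=\sup_{v\in\mathbb R^N,\ v_0\in\mathbb R}\Big\{2(1+c)u^\top Wv-\mathbb E_{\mathsf P}(v^\top x-v_0)^2-c\,v^\top Wv\Big\}.\tag{1}$$

Explicitly, $R=(1+c)^2W(\Sigma+cW)^+W$, where $+$ denotes the pseudoinverse. Set

$$L=M-(2+c)W+R.$$

**Lemma B.1.** *The following hold.*

1. *$R$ is convex in $\mathsf P$ in the positive semidefinite order, and $L-R$ is linear in $\mathsf P$.*
2. *$0\preceq R\preceq\frac{(1+c)^2}{c}W$.*
3. *$L\succeq\bar x\bar x^\top$.*
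4. *$L_{tt}\le(1+1/c)\beta_t$.*
5. *$L=0$ if the $x_t$ are independent and centered under $\mathsf P$.*

*Proof.* (1) For fixed $u,v,v_0$, the expression in braces in (1) is linear in $\mathsf P$. Its supremum is therefore convex. Both $M$ and $W$ are linear in $\mathsf P$.

(2) Taking $v=0$ and $v_0=0$ gives the lower bound. Dropping the middle term and maximizing over $v$ gives the upper bound.

(3) Take $v=u$ and $v_0=u^\top\bar x$. This gives $R\succeq(2+c)W-\Sigma$, so $L\succeq M-\Sigma=\bar x\bar x^\top$.

(4) If $W_t=0$, then $R_{tt}=L_{tt}=0$. Otherwise, conditioning on all records except the $t$-th gives

$$\mathbb E_{\mathsf P}(v^\top x-v_0)^2\ge v_t^2(W_t-\beta_t).$$

Also $v^\top Wv\ge W_tv_t^2$. Take $u$ to be the $t$-th unit vector in (1) and maximize over $v_t$ to get

$$R_{tt}\le\frac{(1+c)^2W_t^2}{(1+c)W_t-\beta_t}.$$

Since $\beta_t\le W_t$,

$$L_{tt}=R_{tt}-(1+c)W_t\le\frac{(1+c)W_t\beta_t}{(1+c)W_t-\beta_t}\le\frac{1+c}{c}\beta_t.$$

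(5) Here $M=\Sigma=W$, so $R=(1+c)W$ and $L=0$. ∎

### B.3. Proof of Theorem 3.1

For $N\times N$ matrices, write

$$\langle A_1,\dots,A_m\rangle=\sum_{s,t}\prod_kA_k(s,t).$$

This form is multilinear. The Schur product theorem states that entrywise products of positive semidefinite matrices are positive semidefinite. Hence the form is nonnegative on positive semidefinite arguments, and it is monotone in each argument when the others are positive semidefinite.

Let $L_k,R_k$ be the matrices of the current posterior $\mathsf P_k$. Define

$$\Phi=\langle L_1,\dots,L_m\rangle,\qquad\Psi_j=\langle L_1,\dots,L_{j-1},R_j,L_{j+1},\dots,L_m\rangle.$$

Condition on a prefix after which client $k$ speaks. Only $L_k$ and $R_k$ change. By Lemma B.1(1) and Jensen's inequality, they have the same expected increment $\Delta$, and $\Delta\succeq0$. Thus $\Phi$ and $\Psi_k$ have equal expected increments. For $j\ne k$, the expected increment of $\Psi_j$ is the form evaluated on $\Delta$, $R_j$ and the remaining $L_l$, so it is nonnegative.

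It follows that $\sum_j\Psi_j-\Phi$ is a submartingale. It starts at a nonnegative value, since initially $\Phi=0$ by Lemma B.1(5). At the end of the protocol we therefore have

$$\mathbb E\Phi\le\sum_j\mathbb E\Psi_j.\tag{2}$$

Lemma B.1(3) and the product form of the posterior give

$$\Phi\ge\Big(\sum_t\prod_k\bar x_{k,t}\Big)^2=\Big(\mathbb E\Big[\sum_t\prod_kx_{k,t}\,\Big|\,T\Big]\Big)^2.$$

In $\Psi_j$, replace $R_j$ by its diagonal upper bound from Lemma B.1(2). Only diagonal entries of the other matrices remain, and Lemma B.1(4) gives

$$\Psi_j\le\frac{(1+c)^{m+1}}{c^m}\sum_tW_{j,t}\prod_{k\ne j}\beta_{k,t}.$$

By conditional independence,

$$W_{j,t}\prod_{k\ne j}\beta_{k,t}=\mathbb E\Big[x_{j,t}^2\prod_{k\ne j}b_{k,t}^2\,\Big|\,T\Big].$$

Choose $c=m$. The constant becomes $(m+1)(1+1/m)^m\le e(m+1)$, and (2) completes the proof. ∎

## C. Proofs of the Lower Bounds

### C.1. Proof of Proposition 3.2

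*Step 1: one record.* Fix every record except that of client $k$ in slot $t$, and draw that record from its marginal under $P_0$. Let $q_\pm$ be the transcript densities given $\xi_{k,t}=\pm1$, and let $\bar q$ be the unconditional density. The posterior mean of $\xi_{k,t}$ is

$$b_{k,t}=\frac{p_k(q_+-q_-)}{2\bar q}.$$

All three densities are mixtures over logs that differ in at most one record. Any two of them, $q$ and $q'$, therefore satisfy $\int(q-e^{\varepsilon_k}q')_+\le\delta$. Pointwise,

$$|q_+-q_-|\le2\sinh(\varepsilon_k)\,\bar q+\sum_{\sigma=\pm}\big[(q_\sigma-e^{\varepsilon_k}\bar q)_++(\bar q-e^{\varepsilon_k}q_\sigma)_+\big].$$

Integrating gives

$$\mathbb E(|b_{k,t}|-\lambda_k)_+\le2p_k\delta.\tag{3}$$

If $\delta=0$ and $p_k=1$, then $|b_{k,t}|=|q_+-q_-|/(q_++q_-)\le\tanh(\varepsilon_k/2)$. So (3) also holds for the second choice of $\lambda_k$.

Now let slot $t$ have law $P_0$, with the other slots fixed arbitrarily. Replace the numbers $|b_{k,t}|\le1$ by $\min\{|b_{k,t}|,\lambda_k\}$, one at a time. By (3),

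$$\mathbb E\Big[\xi_{j,t}^2\prod_{k\ne j}b_{k,t}^2\Big]\le p_j\prod_{k\ne j}\lambda_k^2+4\delta',\qquad\mathbb E\prod_k|b_{k,t}|\le\prod_k\lambda_k+2\delta'.\tag{4}$$

*Step 2: the derivative at zero.* Let $Z=\mathbb E_0[\sum_t\prod_k\xi_{k,t}\mid T]$. Theorem 3.1 and (4) give $\mathbb E_0Z^2\le I$. For an event $E$, the probability $Q_\theta(E)$ is a polynomial in $\theta$ whose derivative at zero is $\mathbb E_0[1_EZ]$. Since $\mathbb E_0Z=0$,

$$\big|\partial_\theta Q_\theta(E)\big|_{\theta=0}\le\tfrac12\mathbb E_0|Z|\le\tfrac12\sqrt I.\tag{5}$$

This holds for every protocol with the given budgets.

*Step 3: shifting the parameter.* Fix $0<|\theta_0|\le1/2$ and build a new protocol. Public randomness selects each slot independently with probability $|\theta_0|$ and overwrites it with a public draw from $P_{\mathrm{sign}(\theta_0)}$. The clients then run the original protocol. The new protocol has the same privacy budgets.

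If the input slots have law $P_u$, the modified slots have law $P_{\theta_0+(1-|\theta_0|)u}$. Applying (5) to the new protocol gives

$$\big|\partial_\theta Q_\theta(E)\big|_{\theta=\theta_0}\le\frac{\sqrt I}{2(1-|\theta_0|)}\le\sqrt I.$$

Integrating over $[-\theta,\theta]$ proves the first bound.

*Step 4: changing one slot at a time.* Fix all slots except $t$. We have $P_\theta-P_{-\theta}=2\theta(\prod_k\xi_k)P_0$. Switching slot $t$ between these laws therefore moves the transcript, in total variation, by

$$\theta\,\mathbb E\Big|\mathbb E\Big[\prod_k\xi_{k,t}\,\Big|\,T\Big]\Big|=\theta\,\mathbb E\prod_k|b_{k,t}|.$$

Here slot $t$ has law $P_0$, and the equality uses the product form of its posterior. Apply (4), average over the other slots, and sum over the $N$ switches. This proves the second bound. ∎

### C.2. Proof of Corollary 3.3

Put $\Lambda=\lambda_2\cdots\lambda_m$, so that $I\le em(m+1)N\Lambda^2$. Choose

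$$\theta=\min\Big\{\frac12,\ \max\Big\{\frac1{4\sqrt I},\ \frac1{2N\lambda_1\Lambda}\Big\}\Big\}.$$

Then $\mathrm{TV}(Q_\theta,Q_{-\theta})\le1/2$. Under one of the two parameters, any estimator errs by at least $\theta$ with probability at least $1/4$. Its risk is at least

$$\frac{\theta^2}4\ge\frac{\varrho}{128e\,m(m+1)}\ge\frac{\varrho}{350\,m(m+1)}.$$

For the upper bound, clients $2,\dots,m$ post randomized responses $\widetilde\xi_{k,t}\in\{\pm1\}$ with conditional means $\lambda_k\xi_{k,t}$. Client 1 then posts

$$\frac1{N\Lambda}\Big[\sum_t\xi_{1,t}\prod_{k\ge2}\widetilde\xi_{k,t}+\mathrm{Lap}(2/\varepsilon_1)\Big].$$

This protocol respects every budget. Its output is unbiased, with variance at most $1/(N\Lambda^2)+8/(N\Lambda\varepsilon_1)^2$. Since $\varepsilon_1\ge2\lambda_1$, the variance is at most $2\varrho$ when $\varrho<1$. When $\varrho=1$, output zero. ∎

### C.3. Lower bound in Theorem 3.4

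*Separated agents.* Repeatedly select a remaining agent with the largest $\psi_{m_i}$, and discard all agents within distance four of it. A ball of radius four has at most $D^4$ members, so the selected set $F$ satisfies

$$\sum_{i\in F}\psi_{m_i}\ge D^{-4}\sum_i\psi_{m_i}.\tag{6}$$

Selected agents are at distance at least five from each other. Hence each one-hop neighborhood meets at most one of the sets $\mathcal N_i$, $i\in F$.

*The instances.* Keep every state constant. Label three actions $0,+1,-1$, and treat any others as $0$. For each $i\in F$, choose a set $H_i\subseteq\mathcal N_i$ that contains $i$ and has exactly one agent from each client in $\mathcal K_i$. Put $p^{(i)}=2C^{-1/m_i}\le1$.

In the log, all actions are independent. An agent in $H_i$ plays each of $\pm1$ with probability $p^{(i)}/2$, and plays $0$ otherwise. All other agents play $0$. For signs $\sigma\in\{\pm1\}^F$ and numbers $\theta_i\in(0,1/2]$ chosen below, let

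$$\Pr(r_i=1\mid a)=\tfrac12\Big(1+\sigma_i\theta_i\prod_{j\in H_i}a_j\Big),\qquad i\in F.$$

The remaining rewards are zero.

One optimal policy plays fixed signs with product $\sigma_i$ on each $H_i$, and $0$ elsewhere. Its action on any neighborhood has logging probability at least $1/C$, because the neighborhood meets at most one $H_i$ and $(p^{(i)}/2)^{m_i}=1/C$. All these instances lie in $\mathfrak M(C)$.

*Indistinguishability.* Fix $i\in F$ and all signs other than $\sigma_i$. Write $m=m_i$ and $p=p^{(i)}$. Records outside $H_i$ are independent of those inside, and their law does not depend on $\sigma_i$. Condition on them. What remains is a private protocol among $m$ data holders.

Set $\xi=a_i(2r_i-1)$ for agent $i$, and $\xi=a_j$ for each other $j\in H_i$. The records of $H_i$ in one slot then have law $P_{\sigma_i\theta_i}$, where $P_0$ makes $r_i$ an independent fair bit.

We have $\lambda_k=p\sinh\varepsilon\le2p\varepsilon$ and $\delta\le\varepsilon^{2D}/C^2\le(p\varepsilon)^{2m}$. The quantities in Proposition 3.2 thus satisfy

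$$I\lesssim Np^{2m-1}\varepsilon^{2m-2}\lesssim\frac{N\varepsilon^{2m-2}}{C^{2-1/m}},\qquad N\Big(\prod_k\lambda_k+2\delta'\Big)\lesssim\frac{N\varepsilon^m}{C}.$$

Take $\theta_i=c_D\psi_m$, with $c_D\in(0,1/2]$ small enough in terms of $D$. Flipping $\sigma_i$ then changes the transcript law by at most $1/2$ in total variation.

*Regret.* Let $g_i(T)\in[-1,1]$ be the mean of $\prod_{j\in H_i}a_j$ under the output policy. The regret equals

$$\frac1{2(1-\gamma)}\sum_{i\in F}\theta_i\big(1-\sigma_ig_i(T)\big).$$

It lies in $[0,U]$, where $U=\sum_{i\in F}\theta_i/(1-\gamma)$. For uniform $\sigma$, the total variation bound gives $\mathbb E[\sigma_ig_i(T)]\le1/2$. The expected regret is therefore at least $U/4$, so the regret is at least $U/8$ with probability at least $1/7$. The same holds for some fixed $\sigma$. Since $1/7>1/10$, we obtain $\mathrm{Reg}^\star\ge U/8$, and (6) finishes the proof. ∎

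For the lower bound in Remark 3.5, take $H_i$ to be the subset described there. After conditioning on the other records, merge all clients that see the same member of $H_i$. No client sees two members, so the argument applies unchanged.

## D. Proofs of the Upper Bounds

### D.1. Proof of Proposition 4.1

*Privacy.* A record belongs to at most $D$ neighborhoods. For each of them, changing the record affects one fragment in one slot. This changes at most two indicators in Round 1, at privacy cost $2\varepsilon_0$.

Given the Round 1 messages, the owner's two Round 2 vectors have $\ell_1$-sensitivities at most $JB^{m-1}$ and $2$, before division by $N$. Each costs $\varepsilon_0$. All other releases use the record only through messages already posted. Composition gives a total of $4D\varepsilon_0=\varepsilon$.

*Concentration.* Let $q_i(u,y)=\nu_i(u)P_i(y\mid u)$. The summands in $\widetilde q_{i,k}(w)$ are independent across slots. They have mean $q_i(w)$, since different clients randomize independently. They are bounded by $B^{m-1}$ and vanish unless $u_k$ occurs, so their variance is at most $B^{2m-2}\nu_{i,k}(u_k)$.

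By Bernstein's inequality and the Laplace tail bound, each of the following fails with probability at most $3e^{-\iota}$:

$$|\widetilde q_{i,k}(w)-q_i(w)|\le B^{m-1}\Big(\sqrt{2\iota\,\nu_{i,k}(u_k)/N}+3Jh\Big),$$

$$|\widetilde\nu_{i,k}(u_k)-\nu_{i,k}(u_k)|\le\tfrac12\nu_{i,k}(u_k)+4h.$$

There are at most $2nDJ$ such inequalities, so all hold with probability at least $1-\zeta$. Work on this event. Then $\nu_{i,k}\le\bar\nu_{i,k}\le3\nu_{i,k}+16h$. Taking positive parts cannot increase the estimation error, so

$$\|\widehat q_i(u,\cdot)-q_i(u,\cdot)\|_1\le J\omega_i(u),\tag{7}$$

$$\omega_i(u)\lesssim\frac{\iota}{\varepsilon^{m-1}}\Big(\sqrt{\frac{\min_k\nu_{i,k}(u_k)}N}+\frac1{N\varepsilon}\Big).\tag{8}$$

*Part (a).* By (7), $|\widehat\nu_i(u)-\nu_i(u)|\le J\omega_i(u)$. Hence

$$\widehat\nu_i(u)\,\|\widehat P_i(\cdot\mid u)-P_i(\cdot\mid u)\|_1\le2J\omega_i(u),$$

which proves (a).

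*Part (b).* If $\nu_i(u)\ge2J\omega_i(u)$, then $\widehat\nu_i(u)\ge\nu_i(u)/2$. Together with $\eta_i\le1$, this shows that $\eta_i(u)\le2J\omega_i(u)/\nu_i(u)$ whenever $\nu_i(u)>0$.

Under Assumption 2.2, $\nu_i(u)=\prod_k\nu_{i,k}(u_k)$, so the smallest factor is at most $\nu_i(u)^{1/m}$. If $0<d_i^\pi(u)\le C\nu_i(u)$, then

$$\frac{d_i^\pi(u)}{\nu_i(u)}\sqrt{\min_k\nu_{i,k}(u_k)}\le\Big(\frac{d_i^\pi(u)}{\nu_i(u)}\Big)^{1-\frac1{2m}}d_i^\pi(u)^{\frac1{2m}}\le C^{1-\frac1{2m}}.$$

Insert this into (8), sum over at most $J$ values of $u$, and use $\eta_i\le1$. This proves (b). Without Assumption 2.2, the left side of the last display is still at most $C$, and the case $m=1$ is unchanged. ∎

For the upper bound in Remark 3.5, choose a smallest cover of $\mathcal N_i$ and assign each member of $\mathcal N_i$ to one covering client. Each record still enters at most $D$ fragments, and the state-action parts of a neighborhood's fragments are independent. The proof is then the same.

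### D.2. Proof of Theorem 5.1

**Lemma D.1.** *If $s$ and $\tilde s$ differ at one agent, then $|\underline V(s)-\underline V(\tilde s)|\le\Gamma$.*

*Proof.* For a set $A$ of agents, let $A^t$ be its radius-$t$ enlargement. Start value iteration at $V_0=0$. We show by induction on $H$ that, whenever $s$ and $\tilde s$ agree outside $A$,

$$|V_H(s)-V_H(\tilde s)|\le\sum_{t<H}\gamma^t|A^{t+1}|.$$

Fix a joint action. At the two states, the uncertainty sets agree for every $i\notin A^1$. Any choice of local distributions at one state can thus be matched outside $A^1$ by a feasible choice at the other. Couple the outcomes so that they agree outside $A^1$.

The total rewards then differ by at most $|A^1|$, and the induction hypothesis applies to the next states with the set $A^1$. Taking the minimum over distributions and the maximum over actions preserves the bound. Finally, let $H\to\infty$. ∎

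Work on the event of Proposition 4.1. The true kernels are feasible, so $\underline V$ is at most the true Bellman update of $\underline V$ under $\widehat\pi$. Iterating gives $V^{\widehat\pi}\ge\underline V$.

Let $Q_V(s,a)=\mathbb E[\sum_ir_i+\gamma V(s')\mid s,a]$ under the true kernels, and let $d^\pi$ be the normalized discounted occupancy of $(s,a)$. Telescoping, followed by $\underline V(s)\ge\underline Q_{\underline V}(s,a)$, gives

$$V^\pi(\mu)-\underline V(\mu)=\frac{\mathbb E_{d^\pi}[Q_{\underline V}(s,a)-\underline V(s)]}{1-\gamma}\le\frac{\mathbb E_{d^\pi}[Q_{\underline V}(s,a)-\underline Q_{\underline V}(s,a)]}{1-\gamma}.\tag{9}$$

By Lemma D.1, changing one outcome changes $\sum_ir_i+\gamma\underline V(s')$ by at most $1+\gamma\Gamma\le2\Gamma$. Each minimizing distribution is within total variation $2\eta_i$ of the true kernel. Replacing the factors one at a time yields

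$$Q_{\underline V}(s,a)-\underline Q_{\underline V}(s,a)\le4\Gamma\sum_i\eta_i(z_{\mathcal N_i}).$$

Combining this with (9) and Proposition 4.1(b) proves Theorem 5.1. Taking $\zeta=1/10$ and an optimal covered policy proves the upper bound in Theorem 3.4. ∎

*Local execution.* For $\pi\in\Pi_\kappa$, let $\underline V^\pi$ be the fixed point of $V\mapsto\sum_a\pi(a\mid\cdot)\underline Q_V(\cdot,a)$. This fixed point is continuous in $\pi$, so some $\widehat\pi\in\Pi_\kappa$ maximizes $\underline V^\pi(\mu)$.

If two states agree outside $A$, their actions under $\pi$ can be coupled to agree outside $A^\kappa$. Their uncertainty sets then agree outside $A^{\kappa+1}$. The proof of Lemma D.1 gives the constant $\Gamma_\kappa$ for $\underline V^\pi$. Moreover,

$$V^{\widehat\pi}(\mu)\ge\underline V^{\widehat\pi}(\mu)\ge\underline V^\pi(\mu),$$

and (9) holds with equality when $\underline V$ is replaced by $\underline V^\pi$. The same replacement of factors gives the guarantee with $\Gamma_\kappa$. ∎
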